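# A Data-Rate Theorem for Time-Splitting in Linear MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the workers of a time-splitting method for linear model predictive control must communicate for their inputs, applied in open loop, to satisfy the constraints. We consider deterministic schemes for a stabilizable plant with bounded polyhedral constraints and LQR terminal ingredients, where a strictly feasible initial state is known only to the first worker. For real-valued inputs, we find the least number of bits on every link to within a constant independent of the horizon $N$. For a rational plant with inputs on a sufficiently fine fixed grid, the answer is governed by the Mahler measures of the factors of the characteristic polynomial. It is exact to within a constant if the state matrix is diagonalizable, and to within $O(\log N)$ otherwise. In this setting, every exponentially unstable plant needs a number of synchronization rounds linear in $N$, even with messages of unlimited size. Finally, for real-valued inputs, long horizons, and initial sets that overlap the terminal set, we find the leading terms of the traffic needed for a prescribed suboptimality. The matching schemes use exact local arithmetic.

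## I. Introduction

Model Predictive Control (MPC) requires the solution of a constrained optimal control problem at every sampling instant. Time-splitting distributes this work by assigning each stage of the horizon to its own worker [2], and it is still used in recent solvers [3], [4]. When such a solver is stopped early, the workers disagree about the state. The *consolidated prediction*, obtained by applying their inputs to the model, may then violate the constraints.

Ferranti and Keviczky [1] propose to restore feasibility by tightening each subproblem. The size and conditioning of their subproblems do not depend on the horizon $N$. However, the mismatch they allow at stage $t$ scales with $\|A^{N-t}\|^{-1}$ [1, Remark 5], which is exponentially small for an unstable plant. We ask how much of this dependence on $N$ a better method could remove.

**Contribution.** We prove lower bounds for all deterministic schemes in which only the first worker measures the state, and we construct schemes that attain them. Under Assumptions 1–3 below, the results are as follows.

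1. With real-valued inputs, the link into stage $t$ needs $h_tN+d_t\log N+O(1)$ bits, where $h_t$ and $d_t$ depend only on $(A,B)$ (Theorem 1). For a single input, $h_t$ is the sum of the logarithms of the unstable eigenvalue moduli with the $t$ largest omitted. Thus the fastest mode, which sets the tolerance in [1], is free. If there are more exponentially unstable modes than inputs, a fixed word length forces $\Theta(N)$ rounds.
2. For a rational plant with inputs on a fine fixed grid, the same link needs $\sum_j[H_jN-M_jt]_+$ bits (Theorem 2). Here $H_j$ is the unstable growth rate of the $j$-th irreducible factor of the characteristic polynomial, and $M_j$ is its logarithmic Mahler measure. The error is $O(\log N)$. For diagonalizable $A$ it is $O(1)$, and with unlimited messages the least number of rounds is $N\max_{H_j>0}H_j/M_j+O(1)$.
3. With real-valued inputs, a long horizon, and an initial set that overlaps the terminal set, suboptimality $\delta$ adds a term proportional to $\log^2(1/\delta)$ to the total traffic. The LQR poles determine its coefficient (Theorem 3).

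**Related work.** The tightening rule in [1] and the data rates for distributed optimization and MPC in [5], [6] are sufficient conditions for particular algorithms. Communication lower bounds for convex optimization go back to [7], where each party holds a private function. In our problem all data except the initial state are public.

The closest results are the data-rate theorem [8], feedback and invariance entropy [9], [10], and subsystem invariance entropy [11]. We use their method of counting input sequences by volume. In [11], one subsystem is rate limited while the others are fully informed, and the rate involves all unstable eigenvalues of that subsystem. Our cut is in time. The earlier workers can cancel part of the uncertainty before it reaches the later ones, and our theorems identify how much.

Arithmetic properties of eigenvalues are known to affect reachability [12] and invertibility [13] of quantized systems. The counting of digit sums through algebraic conjugates is due to Garsia [14], and its connection with entropy and the Mahler measure is developed in [15], [16]. Expansions with bounded digits for rational matrices are studied in [17]. We build on these ideas. To our knowledge, the per-link formulas and the round counts are new.

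**Outline.** Section II states the problem. Sections III and IV treat real-valued and fixed-point inputs, respectively. Section V adds a suboptimality requirement. Section VI evaluates the bounds on examples, and Section VII concludes. The proofs are in the appendices.

**Notation.** Norms are Euclidean, logarithms are in base 2, and $[a]_+=\max\{a,0\}$. Volume in a subspace is Lebesgue measure in that subspace, and the zero subspace has volume one. The singular values of a matrix are $s_i(\cdot)$. Positive constants $c$, $C$, and those in $O(\cdot)$ may change between occurrences. They depend on the problem data, but not on $N$, $t$, $\delta$, or the scheme. All statements are for $N$ above a threshold that depends on the data.

## II. Problem Formulation

Consider the plant $x_{t+1}=Ax_t+Bu_t$, with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$, and the problem

$$
\begin{aligned}
\mathcal V^*(x_0)=\min\ &\tfrac12\sum_{t=0}^{N-1}\big(x_t^\top Qx_t+u_t^\top Ru_t\big)+\tfrac12x_N^\top Px_N\\
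\text{s.t. }&x_{t+1}=Ax_t+Bu_t,\quad (x_t,u_t)\in\mathcal Z\quad(t<N),\qquad x_N\in\mathcal X_f,
\end{aligned}\tag{1}
$$

where $Q\succeq0$ and $R\succ0$. We assume the following throughout.

**Assumption 1.** The pair $(A,B)$ is stabilizable. The sets $\mathcal Z$ and $\mathcal X_f$ are bounded polyhedra with the origin in their interiors.

**Assumption 2.** The matrix $P\succeq0$ solves the algebraic Riccati equation, $K$ is the associated LQR gain, and $A_K=A+BK$. There is $\mu\in(0,1)$ such that $(x,Kx)\in\mathcal Z$ and $A_Kx\in\mu\mathcal X_f$ for all $x\in\mathcal X_f$.

**Assumption 3.** The initial state ranges over a compact set $\mathcal X_0$ with nonempty interior. There are $\theta\in(0,1)$ and $N_0$ such that (1) with horizon $N_0$ is feasible from $x_0/\theta$ for every $x_0\in\mathcal X_0$.

Assumption 3 is a uniform Slater condition. Assumption 2 implies that $A_K$ is Schur stable. Completing squares, the cost of any trajectory equals

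$$
\tfrac12x_0^\top Px_0+\tfrac12\sum_{t<N}(u_t-Kx_t)^\top(R+B^\top PB)(u_t-Kx_t).\tag{2}
$$

### A. Parallelization

As in [1], [2], the workers $\Pi_0,\dots,\Pi_N$ form a chain. *Link $t$* joins $\Pi_{t-1}$ to $\Pi_t$. Every worker knows $N$ and the problem data, but only $\Pi_0$ knows $x_0$.

A *scheme* runs for a fixed number $k$ of synchronous rounds. In each round, every worker sends its neighbors messages that are deterministic functions of what it knows. Local computation is unrestricted. At the end, $\Pi_t$ outputs $u_t$ for $t<N$. The scheme is *admissible* if, for every $x_0\in\mathcal X_0$, the trajectory generated by these inputs is feasible for (1). This is the property of the consolidated prediction sought in [1, Section IV].

Algorithm 1 of [1], with tightening parameters fixed offline, is a scheme with a bounded number of rounds per iteration. Any parameter that is computed from $x_0$ and passed to the workers counts as a message.

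### B. Overview and terminology

The *transcript* of link $t$ is the sequence of messages sent from $\Pi_{t-1}$ to $\Pi_t$. The *traffic* $b_t$ is the logarithm of the number of transcripts that occur as $x_0$ ranges over $\mathcal X_0$. Three facts follow directly from the model.

- **(F1)** The transcript of link $t$ determines $u_t,\dots,u_{N-1}$.
- **(F2)** If each message is a word of $q$ bits, then $k\ge b_t/q$.
- **(F3)** If $b_t>0$, then $k\ge t$, whatever the size of the messages.

Our lower bounds estimate the volume of the initial states that can share a transcript. Our upper bounds use *sweeps*, in which each worker receives at most one message and passes at most one to its successor. In a sweep, a worker can compute everything its successors will do. It can therefore cancel their rounding errors in advance.

*Remark 1.* The lower bounds of Theorems 1 and 2 use only a ball contained in $\mathcal X_0$. They remain valid with a warm start, provided that $x_0$ still ranges over a ball of fixed radius once the stored data are given.

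## III. Feasible Consolidated Predictions with Real-Valued Inputs

This section defines the quantity that governs the traffic, constructs a sweep that attains it, and shows that no scheme does better.

### A. The uncertainty that cannot be cancelled

Let $\Phi:\mathbb R^n\to\mathbb R^{n_+}$ be a linear surjection whose kernel is the stable subspace of $A$. Define $A_+$ and $B_+$ by $\Phi A=A_+\Phi$ and $B_+=\Phi B$. This pair is controllable, and the eigenvalues of $A_+$ have modulus at least one. Set

$$
\mathcal R_t=\operatorname{range}[B_+\ \ A_+B_+\ \cdots\ A_+^{t-1}B_+],\qquad
\mathcal B_N=\{\xi:\|A_+^j\xi\|\le1,\ 0\le j\le N\}.
$$

The first $t$ workers can move the state along $\mathcal R_t$, and errors in $\mathcal B_N$ stay bounded over the horizon. With $\pi_t$ the orthogonal projection onto $\mathcal R_t^\perp$, define

$$
\beta_t(N)=-\log\operatorname{vol}(\pi_t\mathcal B_N).\tag{3}
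$$

Let $\nu$ be the least $t\ge1$ with $\mathcal R_t=\mathbb R^{n_+}$. Then $\beta_t=0$ for $t\ge\nu$.

**Lemma 1.** *Write $[B_+\ \cdots\ A_+^{t-1}B_+]$ in complex Jordan coordinates of $A_+$, and let $\lambda_i$ be the eigenvalue attached to row $i$. Then*

$$
\beta_t(N)=h_tN+d_t\log N+O(1),\qquad h_t=\min_I\sum_{i\notin I}\log|\lambda_i|,\tag{4}
$$

*where $I$ ranges over the sets of rows that form a basis of the row space. The coefficient $d_t$ is an integer, and it is zero if $A_+$ is diagonalizable.*

*For $m=1$, $h_t$ is the sum of the numbers $\log|\lambda_i|$ with the $t$ largest omitted. For a controllable single-input chain of $n$ integrators, $h_t=0$ and $d_t=\binom{n-t}{2}$ for $t\le n$.*

*Proof.* See Appendix I.

### B. Cancelling the mismatch

The next lemma keeps a small initial error small over the whole horizon.

**Lemma 2.** *Suppose that $\Pi_0$ knows a vector $e$ with $\|e\|\le1$. There is a sweep whose inputs, applied from the state $e$, keep all states and inputs bounded by $C$ up to time $N$. Link $t$ carries a string of at most $\beta_t(N)+C$ bits, which is empty for $t\ge\nu$. Each string is a prefix of the one on the preceding link.*

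*Proof.* See Appendix II.

We apply this lemma around a reference trajectory. Take a feasible trajectory from $x_0/\theta$ with horizon $N_0$, continue it with $u=Kx$, and multiply it by $\theta$. This *Slater trajectory* starts at $x_0$, lies in $\theta\mathcal Z$, and has cost at most $C$.

By (2) and the stability of $A_K$, the optimal trajectory then satisfies $\sum_s\|x_s\|^2\le C$. It therefore enters $\mathcal X_f$ before a fixed time $T>N_0$, and by (2) it follows $u=Kx$ from then on. This is the standard argument of [18].

For $\kappa\in(0,1]$, let $(x^\kappa,u^\kappa)$ be $\kappa$ times the Slater trajectory plus $1-\kappa$ times the optimal one. Its cost is at most $\mathcal V^*+C\kappa$, and

$$
(x_s^\kappa,u_s^\kappa)\in(1-\kappa(1-\theta))\mathcal Z\quad(s\ge0),\qquad
u_s^\kappa=Kx_s^\kappa,\ \ x_s^\kappa\in\mu\mathcal X_f\quad(s\ge T).\tag{5}
$$

Let $G$ have orthonormal rows and kernel equal to the unobservable subspace of $(K,A_K)$. Then $K=KG^\top G$, and $GA_K=\bar AG$ for a Schur stable matrix $\bar A$. Given $\eta,\epsilon\in(0,\frac12]$, put $t_0=T+\nu$. Let $t_1>t_0$ be the first index with $\|\bar A^{t_1-t_0}\|\le\epsilon$, so that $t_1\le C\log(1/\epsilon)$.

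> **Algorithm 1: Sweep with anticipated rounding.**
>
> 1. $\Pi_0$ rounds $(x_0,u_0^\kappa,\dots,u_{T-1}^\kappa)$ to the grid of mesh $\eta$. The result is relayed up to $\Pi_{t_0}$. It defines a trajectory $(\hat x,\hat u)$, continued with $u=Kx$ from time $T$.
> 2. Set $y_{t_0}=G\hat x_{t_0}$. For $t_0<s<t_1$, link $s$ carries $y_s$, the rounding of $\bar Ay_{s-1}$ to the grid of mesh $\epsilon$. For $s\ge t_1$, set $y_s=0$.
> 3. The base input of $\Pi_s$ is $\hat u_s$ for $s<t_0$ and $KG^\top y_s$ for $s\ge t_0$.
> 4. The workers add the inputs given by Lemma 2 for $x_0-\hat x_0$, at scale $\eta\sqrt n$.
> 5. For $t_0\le s<t_1$, let $r_s=y_{s+1}-\bar Ay_s$. Workers $\Pi_{s-\nu+1},\dots,\Pi_s$ add the minimum-norm inputs that steer $(A_+,B_+)$ from zero to $\Phi G^\top r_s$ in $\nu$ steps.
>
> Operations beyond the horizon are omitted.

**Lemma 3.** *Algorithm 1 is admissible if $\eta\le c\kappa$ and $\epsilon\le c$. Its cost is at most*

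$$
\mathcal V^*+C(\kappa+\eta+N\eta^2+\epsilon^2t_1).\tag{6}
$$

*Its traffic is at most $\beta_t(N)+C\log(1/\eta)$ for $t\le t_0$, is zero for $t\ge t_1$, and satisfies*

$$
b_t\le C+\sum_i\log\big(1+s_i(\bar A^{t-t_0})/\epsilon\big)\qquad(t_0<t<t_1).\tag{7}
$$

*Proof.* See Appendix III.

### C. Optimal traffic and number of rounds

**Theorem 1.** *Let Assumptions 1–3 hold, and let the inputs be real-valued.*

1. *Every admissible scheme has $b_t\ge\beta_t(N)-C$ for all $t$.*
2. *One admissible sweep has $b_t\le\beta_t(N)+C$ for all $t$, and $b_t=0$ for $t>C$.*
3. *With words of $q$ bits, the least number of rounds of an admissible scheme is $\beta_1(N)/q+O(1)$.*

*Proof.* See Appendix IV.

*Remark 2.* At a fixed word length, a horizon-independent number of rounds is possible exactly when $h_1=d_1=0$. Otherwise the optimal number is logarithmic or linear in $N$. A row basis of $B_+$ has at most $m$ elements, so the linear case occurs whenever more than $m$ eigenvalues lie outside the closed unit disk.

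## IV. Feasible Consolidated Predictions with Fixed-Point Inputs

Algorithm 1 relies on inputs of unlimited precision. We now require $u_t\in\Delta\mathbb Z^m$ for a fixed $\Delta>0$, and we assume that $A$ and $B$ are rational. The first $t$ workers can then reach a lattice rather than a subspace. The traffic depends on how quickly this lattice is refined as $t$ grows.

Write the characteristic polynomial of $A$ as a constant times $\prod_jp_j$, with repetitions according to multiplicity. Each $p_j$ is irreducible over $\mathbb Q$ and has coprime integer coefficients, with leading coefficient $a_j>0$. Define

$$
H_j=\sum_{p_j(\lambda)=0}\log\max\{1,|\lambda|\},\qquad M_j=H_j+\log a_j,
$$

$$
\phi_t(N)=\sum_j[H_jN-M_jt]_+,\qquad\vartheta=\max_{j:\,H_j>0}\frac{H_j}{M_j},\tag{8}
$$

with $\vartheta=0$ if all $H_j$ vanish. The number $M_j$ is the logarithmic Mahler measure of $p_j$. Put $E_N=1$ if $A$ is diagonalizable over $\mathbb C$, and $E_N=\log N$ otherwise.

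**Theorem 2.** *Let Assumptions 1–3 hold, and let $A$ and $B$ be rational. There is $\Delta_0>0$ such that the following holds for inputs in $\Delta\mathbb Z^m$ with $0<\Delta\le\Delta_0$. The constants and the threshold on $N$ may depend on $\Delta$.*

1. *Every admissible scheme has $b_t\ge\phi_t(N)-CE_N$ for $1\le t\le N$.*
2. *One admissible sweep has $b_t\le\phi_t(N)+CE_N$ for $1\le t\le N$.*
3. *Every admissible scheme needs at least $\vartheta N-CE_N$ rounds, even with messages of unlimited size. If $A$ is diagonalizable, the least number of rounds with such messages is $\vartheta N+O(1)$.*

*Proof.* See Appendix V.

*Remark 3.* Summing over the links, the least total traffic is

$$
\frac{N^2}{2}\sum_{j:\,H_j>0}\frac{H_j^2}{M_j}+O(NE_N).
$$

If some eigenvalue of modulus greater than one is an algebraic integer, then $\vartheta=1$. In that case every scheme needs, to leading order, as many rounds as a sequential pass along the horizon.

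## V. Suboptimality Guarantees

We return to real-valued inputs. An admissible scheme is *$\delta$-suboptimal* if its consolidated prediction costs at most $\mathcal V^*(x_0)+\delta$ for every $x_0\in\mathcal X_0$. This is the type of guarantee considered in [1, Theorem 2].

Let $\chi_i$ be the nonzero eigenvalues of $\bar A$, with multiplicity. These are the nonzero LQR poles that are observable through $K$. Put $\ell_i=\log(1/|\chi_i|)$.

**Theorem 3.** *Let Assumptions 1–3 hold, and let $\mathcal X_0\cap\mathcal X_f$ have nonempty interior. Let $0<\delta\le1/16$ and $L=\frac12\log(1/\delta)$, and suppose that $N\ge L/\ell_i$ for all $i$. The least total traffic $\sum_tb_t$ of a $\delta$-suboptimal scheme with real-valued inputs is*

$$
N\sum_{t=1}^{\nu-1}h_t+\frac{L^2}{2}\sum_i\frac1{\ell_i}+O(\log N+L\log L).\tag{9}
$$

*Proof.* See Appendix VI.

*Remark 4.* The two leading terms are separate. Feasibility is paid for through the unstable open-loop poles, and accuracy through the closed-loop poles. No term of order $N\log(1/\delta)$ is needed.

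## VI. Evaluation

We first evaluate the formulas on the plant used in [1],

$$
A=\begin{bmatrix}1.09&0.22\\0.49&0.02\end{bmatrix},\qquad
B=\begin{bmatrix}1.22&0.88\\-0.78&-0.34\end{bmatrix}.
$$

Its characteristic polynomial is proportional to the irreducible polynomial $500z^2-555z-43$, whose roots are approximately $1.1827$ and $-0.0727$. The tolerance suggested in [1] for the first link thus decreases at least as fast as $1.1827^{-N}$.

Since $B$ is invertible, $\nu=1$. With real-valued inputs, a bounded number of bits and rounds therefore suffices. With fixed-point inputs, $H\approx0.242$ and $M\approx9.208$. The optimal number of rounds is then about $0.0263N$, so the dependence on $N$ is linear and cannot be removed.

Table I lists further cases. The rows for $A=2$ and $A=2.001$ show that the number of rounds depends on the arithmetic of the model as well as on its growth rate.

**Table I. Leading terms given by Theorems 1 and 2 (coefficients rounded).**

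| Plant | $b_1$, real inputs | $b_1$, fixed-point inputs | Rounds, fixed-point inputs and unlimited messages |
|---|---|---|---|
| Plant of [1] | $O(1)$ | $0.242N$ | $0.0263N$ |
| $A=1.5,\ B=1$ | $O(1)$ | $0.585N$ | $0.369N$ |
| $A=2,\ B=1$ | $O(1)$ | $N$ | $N$ |
| $A=2.001,\ B=1$ | $O(1)$ | $1.001N$ | $0.091N$ |
| $A=\operatorname{diag}(2,3),\ B=[1\ 1]^\top$ | $N$ | $2.585N$ | $N$ |

Exponential instability is not necessary for growth. With real-valued inputs, the double integrator needs $O(1)$ bits on the first link, whereas the triple integrator needs $\log N+O(1)$.

These values are asymptotic. We have not estimated the additive constants, so the values do not bear on the timings reported in [1] for $N=7$.

## VII. Conclusions

We determined the communication that a feasible consolidated prediction requires when only the first worker knows the state. Subproblems of fixed size do not imply a horizon-independent number of iterations. With real-valued inputs and a fixed word length, such a number is attainable exactly when $\beta_1(N)$ is bounded. With fixed-point inputs, it is unattainable for every exponentially unstable rational plant.

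The upper bounds concern communication only, since the schemes use exact arithmetic and leave most of the computation to the first worker. The lower bounds concern open-loop input sequences. They do not apply to certificates based on prestabilized predictions or on the first input alone.

## Appendix I: Proof of Lemma 1

Let $Y$ bring $A_+$ to upper triangular Jordan form, with the rows of $Y$ closed under complex conjugation. Define a block diagonal matrix $S_N$ as follows. On a Jordan block $J$ of size $r$ with eigenvalue $\lambda$, it equals $J^N$ if $|\lambda|>1$, and $\lambda^N\operatorname{diag}(1,N,\dots,N^{r-1})$ if $|\lambda|=1$. We claim that

$$
c\|S_NY\xi\|\le\max_{0\le j\le N}\|A_+^j\xi\|\le C\|S_NY\xi\|.\tag{10}
$$

It suffices to check this on each block. For $|\lambda|>1$, it follows from the stability of $J^{-1}$. For $|\lambda|=1$, the upper bound follows from the binomial formula.

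For the lower bound, the first coordinate of $J^jz$ has modulus $|f(j)|$, where $f(j)=\sum_{l<r}\binom jl\lambda^{-l}z_{l+1}$. Suppose that $|f|\le1$ on $\{0,\dots,N\}$. Interpolation at multiples of $\lfloor N/r\rfloor$ bounds the coefficient of $j^l$ in $f$ by $CN^{-l}$. The $l$-th forward difference of $f$ at zero has modulus $|z_{l+1}|$ and involves only coefficients of degree at least $l$. Hence $|z_{l+1}|\le CN^{-l}$, which proves (10).

Thus $\mathcal B_N$ is comparable to the ellipsoid with the real Gram matrix $\Gamma_N=(S_NY)^*S_NY$. Up to a constant, the volume of an ellipsoid is the product of the volumes of its section by $\mathcal R_t$ and its projection onto $\mathcal R_t^\perp$. If the columns of $V$ are a basis of $\mathcal R_t$, then

$$
\beta_t(N)=\log|\det S_N|-\tfrac12\log\det(V^\top\Gamma_NV)+O(1).
$$

By the Cauchy–Binet formula, the last determinant is the sum of the squared moduli of the maximal minors of $S_NYV$. Row $i$ of this matrix is $\lambda_i^N$ times a vector of polynomials in $N$. Every minor is therefore an exponential times a polynomial. This gives the expansion in (4) with an integer $d_t$.

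Next, $S_N=U_N\operatorname{diag}(\lambda_i^N)$, where $U_N$ and $U_N^{-1}$ have polynomially bounded norms. Hence $U_N$ does not affect the exponential rate, and the nonzero maximal minors of $YV$ give the formula for $h_t$. If $A_+$ is diagonalizable, then $U_N=I$ and $d_t=0$.

Finally, let $m=1$ and $t\le n_+$. Any $t$ rows made up of trailing rows of the Jordan blocks define a controllable quotient system of dimension $t$, so they are independent. We may choose them to carry the $t$ largest moduli. For the integrator chain, the last $t$ rows give the largest minor. This leaves $d_t=0+1+\dots+(n-t-1)$. ∎

## Appendix II: Proof of Lemma 2

Let $\mathcal C_0$ be the image of the unit ball under $\Phi$. For $1\le t\le\nu$, let $\mathcal C_t$ be a maximal subset of $\pi_tA_+\mathcal C_{t-1}$ in which no two distinct points differ by an element of $\pi_t\mathcal B_N$. These sets are finite and bounded independently of $N$, and $\mathcal C_\nu=\{0\}$.

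By maximality, for each $\xi_{t-1}\in\mathcal C_{t-1}$ we can fix a decomposition

$$
A_+\xi_{t-1}=\xi_t+\rho_t+e_t,\qquad\xi_t\in\mathcal C_t,\quad\rho_t\in\mathcal R_t,\quad e_t\in\mathcal B_N.
$$

All its terms are bounded. Start with $\xi_0=\Phi e$, and send $\xi_t$ over link $t$.

Workers $\Pi_0,\dots,\Pi_{t-1}$ can all compute $\rho_t$. They add the minimum-norm inputs that steer $(A_+,B_+)$ from zero to $-\rho_t$ in $t$ steps. The total inputs are bounded. For $\nu\le s\le N$, telescoping gives

$$
\Phi x_s=A_+^s\xi_0-\sum_{t=1}^{\nu}A_+^{s-t}\rho_t=\sum_{t=1}^{\nu}A_+^{s-t}e_t,
$$

which has norm at most $\nu$. The first $\nu$ states and the stable component of every state are bounded because the inputs are.

It remains to encode the messages. Fix $1\le t<\nu$ and $\xi'\in\mathcal C_{t+1}$, and consider the points $\xi\in\mathcal C_t$ whose successor is $\xi'$. The sets $\xi+\frac12\pi_t\mathcal B_N$ are disjoint, lie in a fixed ball, and have volume at least $c2^{-\beta_t}$.

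Since $A_+\mathcal R_t\subseteq\mathcal R_{t+1}$, we have $\pi_{t+1}A_+\pi_t=\pi_{t+1}A_+$. In particular, $\pi_{t+1}A_+$ maps $\mathcal R_t^\perp$ onto $\mathcal R_{t+1}^\perp$. Since $A_+\mathcal B_N\subseteq\|A_+\|\mathcal B_N$, it maps all the sets above into $\xi'+C\pi_{t+1}\mathcal B_N$. Their total volume is thus at most $C2^{-\beta_{t+1}}$.

Hence $\xi'$ has at most $C2^{\beta_t-\beta_{t+1}}$ predecessors. Encode $\xi_t$ by the code of $\xi_{t+1}$ followed by a fixed-length index among these predecessors. The lengths telescope to at most $\beta_t+C$. ∎

## Appendix III: Proof of Lemma 3

Since $T$ is fixed and $A_K$ is stable, $(\hat x,\hat u)$ is within $C\eta$ of $(x^\kappa,u^\kappa)$ at every stage. By Lemma 2, Step 4 adds a trajectory of size at most $C\eta$ and restores the true initial state.

The stability of $\bar A$ gives

$$
\|y_s-\bar A^{s-t_0}y_{t_0}\|\le C\epsilon\qquad(t_0\le s<t_1).\tag{11}
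$$

Together with the choice of $t_1$, this gives $\|r_s\|\le C\epsilon$ for all $s$, including $s=t_1-1$. Every worker involved in Step 5 can compute $r_s$, because it holds either the data of Step 1 or some $y_j$ with $j\le s$.

For $j\ge t_0$, the base input is

$$
KG^\top y_j=\hat u_j+\sum_{t_0\le s<\min\{j,t_1\}}KA_K^{j-s-1}G^\top r_s.
$$

Consider the contribution of a single $r_s$. Step 5 produces, at time $s+1$, the state $G^\top r_s+v_s$ with $v_s\in\ker\Phi$ and $\|v_s\|\le C\|r_s\|$. Under the corresponding term of the base input, this state evolves as

$$
A_K^{j-s-1}G^\top r_s+A^{j-s-1}v_s,
$$

which decays exponentially. The sum $z_j$ of all these state-input contributions therefore satisfies

$$
z_j=0\quad(j\le T),\qquad\|z_j\|\le C\epsilon,\qquad\sum_j\|z_j\|^2\le C\epsilon^2t_1.
$$

By (5), the reference has a constraint margin of at least $c\kappa$ up to time $T$. It has a margin of at least $c$ afterwards, including in the terminal constraint. This proves admissibility.

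In (2), the first $T$ terms change by at most $C\eta$. Each later term vanishes for the reference and is now at most $C(\eta^2+\|z_j\|^2)$. This proves (6).

The data of Step 1 take $C\log(1/\eta)$ bits, which gives the bound for $t\le t_0$. By (11), the grid cells of the possible values of $y_t$ lie in a rotated box with sides $C(s_i(\bar A^{t-t_0})+\epsilon)$. Comparing volumes proves (7). ∎

## Appendix IV: Proof of Theorem 1

*Statement 1.* Only $t<\nu$ needs proof. Let $x_0$ and $x_0'$ give the same transcript on link $t$, and put $\xi=\Phi(x_t-x_t')$. By (F1), the two trajectories have the same inputs from time $t$ on. Both are feasible, so $\|A_+^j\xi\|\le C$ for $j\le N-t$. Since $t<\nu$, it follows that $\xi\in C\mathcal B_N$.

The earlier inputs contribute to $\xi$ only along $\mathcal R_t$, so

$$
\pi_tA_+^t\Phi(x_0-x_0')=\pi_t\xi\in C\pi_t\mathcal B_N.
$$

Thus $2^{b_t}$ translates of $C\pi_t\mathcal B_N$ cover $\pi_tA_+^t\Phi\mathcal X_0$. This set has positive volume and does not depend on $N$. Hence $b_t\ge\beta_t(N)-C$.

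*Statement 2.* Apply Lemma 3 with $\kappa=1$ and with $\eta$ and $\epsilon$ small constants.

*Statement 3.* The lower bound follows from (F2). For the upper bound, send the data of Step 1 followed by the code of Lemma 2. Up to link $t_0$, each string is a prefix of the preceding one, so every word can be forwarded one round after it arrives. This takes at most $\beta_1(N)/q+C$ rounds. The remaining messages are bounded in number and length. ∎

## Appendix V: Proof of Theorem 2

### A. Lattice points in boxes

Let $p$ be one of the factors, with degree $d$, leading coefficient $a$, and a root $\lambda\ne0$. Let $\mathbb K=\mathbb Q(\lambda)$, with ring of integers $\mathfrak o$. The embeddings $\sigma:\mathbb K\to\mathbb C$ identify $\mathbb K_{\mathbb R}=\mathbb K\otimes\mathbb R$ with the vectors $(y_\sigma)$ that satisfy $y_{\bar\sigma}=\overline{y_\sigma}$.

We use the following standard facts [19], [20, Section 1.6].

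- A nonzero fractional ideal $\mathfrak b$ is a lattice in $\mathbb K_{\mathbb R}$. Its covolume is a constant of the field times its norm $\mathrm N(\mathfrak b)$, and the norm is multiplicative.
- Every nonzero $z\in\mathfrak b$ satisfies $\prod_\sigma|z_\sigma|\ge\mathrm N(\mathfrak b)$.
- The fractional ideal $\mathfrak a=\mathfrak o+\lambda\mathfrak o$ has norm $1/a$, and $a\lambda\in\mathfrak o$.

The next lemma is also classical (compare [19, Chapter V]). We include its proof because we need constants that do not depend on the shape of the box.

**Lemma 4.** *Let $\mathcal Q=\{y:|y_\sigma|\le\rho_\sigma\text{ for all }\sigma\}$ with $\rho_{\bar\sigma}=\rho_\sigma>0$, and put $v=\prod_\sigma\rho_\sigma/\mathrm N(\mathfrak b)$. There is $C_{\mathbb K}$, depending only on $\mathbb K$, such that:*

*(a) $\mathcal Q$ contains at most $C_{\mathbb K}(1+v)$ points of $\mathfrak b$;*

*(b) if $v\ge C_{\mathbb K}$, then $\mathfrak b+\mathcal Q=\mathbb K_{\mathbb R}$.*

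*Proof.* (a) Let $s=\frac12\min\{1,v^{-1/d}\}$. Then $s\mathcal Q$ contains no nonzero point of $\mathfrak b$. The sets $z+\frac s2\mathcal Q$ with $z\in\mathfrak b\cap\mathcal Q$ are disjoint subsets of $2\mathcal Q$. There are thus at most $(4/s)^d$ of them.

(b) Choose $\varrho$ so that every point of $\mathbb K_{\mathbb R}$ differs from a point of $\mathfrak o$ by at most $\varrho$ in each coordinate. For large $v$, Minkowski's convex body theorem gives a nonzero $z\in\mathfrak b\cap\varrho^{-1}\mathcal Q$. Then $z\mathfrak o\subseteq\mathfrak b$ and $z\mathfrak o+\mathcal Q=\mathbb K_{\mathbb R}$. ∎

### B. Coordinates

The map $z\mapsto\lambda+s$ identifies $\mathbb Q[z]/(p^r)$ with $\mathbb K[s]/(s^r)$. Hence $A$ is similar over $\mathbb Q$ to a direct sum of Jordan blocks $J=\lambda I+Z$ acting on spaces $\mathbb K^r$, where $Z$ is the shift matrix. Such a block accounts for $r$ copies of $p$ in (8).

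We keep the blocks whose polynomial has a root of modulus at least one. The others are Schur stable. Let $\Psi$ be the rational coordinate map onto the kept blocks. We write $J$ both for a single block and for their direct sum.

Put $\omega=1$ if $A$ is diagonalizable and $\omega=N^n$ otherwise. Let $\Lambda_\sigma=\max\{1,|\lambda_\sigma|\}$, so that $\prod_\sigma\Lambda_\sigma=2^H$. For $0\le k\le N$,

$$
\|J_\sigma^k\|\le C\omega\Lambda_\sigma^k,\qquad\text{and}\qquad\|J_\sigma^{-k}\|\le C\omega\ \text{ if }|\lambda_\sigma|\ge1.\tag{12}
$$

Moreover,

$$
\mathfrak o^r+J\mathfrak o^r+\dots+J^k\mathfrak o^r=(\mathfrak a^k)^r.\tag{13}
$$

This follows by induction. Indeed, $Z$ preserves $\mathcal L=(\mathfrak a^k)^r$, so $\mathcal L+J\mathcal L=\mathcal L+\lambda\mathcal L=(\mathfrak a^{k+1})^r$.

Since $\mathrm N(\mathfrak a^k)=a^{-k}$, Lemma 4(a) gives

$$
\log\#\big\{\alpha\in(\mathfrak a^k)^r:\|\alpha_\sigma\|\le C\omega\Lambda_\sigma^k\text{ for all }\sigma\big\}\le rMk+O(E_N).\tag{14}
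$$

### C. Lower bound

Let $y_s$ be a fixed multiple of $\Psi x_s$, scaled so that every grid input contributes an element of $\mathfrak o^r$ to each block. By feasibility, $y_s$ is bounded for $s\le N$. Fix $t$, and consider only the blocks with $HN>Mt$. The sums below run over these blocks.

In each block, $\alpha=y_t-J^ty_0$ belongs to the set in (14) with $k=t$. Classify the initial states by the transcript of link $t$ and by these vectors $\alpha$. The logarithm of the number of classes is at most $b_t+t\sum rM+CE_N$.

For two states in one class, (F1) gives $J^N(y_0-y_0')=y_N-y_N'$, which is bounded. On the coordinates with $|\lambda_\sigma|>1$, the determinant of $J^N$ has modulus $2^{N\sum rH}$. The projection of a class onto these coordinates therefore lies in a set of volume at most $C2^{-N\sum rH}$. The projection of $\mathcal X_0$ has volume at least $c$. Thus

$$
b_t\ge\sum r(HN-Mt)-CE_N=\phi_t(N)-CE_N.
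$$

### D. Upper bound

In Steps 1–4, the constants that bound states and inputs do not depend on $\Delta$.

*Step 1: Reduction to independent blocks.* The uncontrollable part of the rational pair $(J,\Psi B)$ has a rational characteristic polynomial, which is a product of kept factors. By stabilizability it is also Schur stable, so it is trivial. After rescaling $\Psi$, there are therefore linear maps $U_0,\dots,U_{n-1}$ from $\bigoplus\mathfrak o^r$ to $\mathbb Z^m$ with $\sum_jJ^j\Psi BU_j=I$.

Let $(x^1,u^1)$ be the Slater trajectory. Worker $\Pi_0$ simulates the plant under the input $u_s^1+K(x_s-x_s^1)$ rounded to $\Delta\mathbb Z^m$. The simulated trajectory stays within $C\Delta$ of $(x^1,u^1)$. At a time $\tau\ge n$ that depends only on $\Delta$ and the data, it satisfies $\|x_\tau\|\le C\Delta$. Its first $\tau$ inputs are relayed with a bounded number of bits and serve as base inputs. The later base inputs are zero.

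Put $y_0=\Psi x_\tau/\Delta$, so that $\|y_0\|\le C$. Suppose that we find *digits* $w_s\in\bigoplus\mathfrak o^r$ with

$$
y_{s+1}=Jy_s+w_s,\qquad\|y_s\|\le C,\qquad\|w_s\|\le C\qquad(0\le s\le N).\tag{15}
$$

To realize $w_s$, worker $\Pi_{\tau+s-j}$ adds $\Delta U_jw_s$ to its input for each $j<n$. Inputs beyond the horizon are omitted.

At most $n$ digits are partially realized at any time, and the discarded blocks are stable. The consolidated prediction is therefore within $C\Delta$ of the Slater trajectory before time $\tau$, and within $C\Delta$ of the origin from then on. It is feasible for small $\Delta$.

We construct (15) one block at a time. If the powers of the block are bounded, all its digits are zero. Consider any other block.

*Step 2: Choice of the endpoint.* Put $D=N$ if $M=0$. Otherwise put

$$
D=\min\big\{N,\ \lceil(HN+C_1E_N)/M\rceil\big\},
$$

where $C_1$ is a large constant. We choose $\alpha_0\in(\mathfrak a^{D-1})^r$ so that $y_D=J^Dy_0+\alpha_0$ satisfies

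$$
\|J^ky_D\|\le C\qquad(0\le k\le N-D).\tag{16}
$$

If $D=N$, it suffices to round $-J^Dy_0$ to $\mathfrak o^r$. If $D<N$, apply Lemma 4(b) to each of the $r$ components, with $\mathfrak b=\mathfrak a^{D-1}$ and $\rho_\sigma=\omega^{-1}\Lambda_\sigma^{-(N-D)}$. Its hypothesis holds for large $C_1$, because

$$
v=\omega^{-d}\,2^{-H(N-D)}a^{D-1}=a^{-1}\omega^{-d}\,2^{MD-HN}.
$$

Then (12) gives (16). The digits from time $D$ on are zero.

*Step 3: Bounded digits.* By (13), some digits lead from $y_0$ to $y_D$. For $0<s<D$, choose $z_s\in a\mathfrak o^r$ within distance $C$ of the resulting state $y_s$, and put $z_0=z_D=0$. Replace $y_s$ by $y_s-z_s$ and $w_s$ by $w_s+Jz_s-z_{s+1}$.

The dynamics and the endpoints are preserved. The new digits lie in $\mathfrak o^r$ because $a\lambda\in\mathfrak o$. The new states are bounded, and hence so are the digits. Fix one such *model trajectory* for each $y_0$.

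*Step 4: Messages.* The *label* $\zeta$ of a model trajectory is its endpoint $y_D$ rounded to a grid of mesh $1/\omega$. It takes $O(E_N)$ bits. The *remainder* of the trajectory at time $s$ is

$$
\alpha_s=y_D-J^{D-s}y_s=\sum_{j=s}^{D-1}J^{D-1-j}w_j.
$$

Let $\Xi_s(\zeta)$ be the set of remainders at time $s$ of all model trajectories with label $\zeta$. Then $\Xi_D(\zeta)=\{0\}$. By (12)–(14),

$$
\log\#\Xi_s(\zeta)\le rM(D-s)+CE_N.\tag{17}
$$

For each $\zeta$, each $s<D$, and each $\alpha\in\Xi_s(\zeta)$, fix one model trajectory with this label and remainder. Let $w$ be its digit at time $s$. Our rule uses the digit $w$ and moves to the remainder $\alpha-J^{D-1-s}w$, which lies in $\Xi_{s+1}(\zeta)$.

Start this rule from the label and the remainder $\alpha_0$ of the true $y_0$. It produces bounded digits whose weighted sum is $\alpha_0$. The endpoint is thus unchanged, and (16) holds.

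Let $y_s'$ be the intermediate states that the rule generates. The remainder at time $s$ is that of some model trajectory $y''$ with the same label, so

$$
y_s'-y_s''=J^{s-D}(y_D-y_D''),\qquad\|y_D-y_D''\|\le C/\omega.
$$

By (12), $y_s'$ is bounded in the coordinates with $|\lambda_\sigma|\ge1$. In the other coordinates it is bounded because $J_\sigma$ is stable and the digits are bounded. This proves (15).

*Step 5: Traffic.* With $s=\max\{0,t-\tau\}$, link $t$ carries $\zeta$ and the current remainder at time $s$ if $s<D$. Otherwise it carries nothing for this block. From this message, $\Pi_t$ computes all digits of index at least $s$ and the message for its successor.

By (17) and the choice of $D$, the message takes at most $r[HN-Mt]_++CE_N$ bits. Summing over the blocks proves Statement 2.

### E. Rounds

Suppose that $\vartheta>0$, and take $t=\lfloor\vartheta N-C_2E_N\rfloor$ with $C_2$ large. The factor that attains $\vartheta$ gives $\phi_t(N)\ge MC_2E_N$. Statement 1 then gives $b_t>0$, so at least $t$ rounds are needed by (F3).

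If $A$ is diagonalizable, every block with unbounded powers has $H>0$, and hence $D\le\vartheta N+C$. The sweep above then ends after at most $\vartheta N+C$ rounds. ∎

## Appendix VI: Proof of Theorem 3

Put $\gamma_t=\sum_i[L-t\ell_i]_+$. Only $O(L)$ of these numbers are nonzero, and each is $O(L)$. The assumption on $N$ gives

$$
\sum_{t=1}^N\gamma_t=\frac{L^2}{2}\sum_i\frac1{\ell_i}+O(L).\tag{18}
$$

*Lower bound.* For $x_0\in\mathcal X_0\cap\mathcal X_f$, the optimal cost is $\frac12x_0^\top Px_0$. By (2), a $\delta$-suboptimal prediction has $\|u_s-Kx_s\|\le C\sqrt\delta$ for all $s<N$. The stability of $A_K$ then gives $\|u_s-KA_K^sx_0\|\le C\sqrt\delta$.

Let two such initial states give the same transcript on a link $t\le N-n$. Applying (F1) to $s=t,\dots,t+n-1$ and using observability, we obtain

$$
\|\bar A^tG(x_0-x_0')\|\le C\sqrt\delta.
$$

Apply the real spectral projection of $\bar A$ for the eigenvalues with $t\ell_i<L$. Only finitely many such projections occur. The projected states that share a transcript lie in a set of volume at most

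$$
C\prod_{i:\,t\ell_i<L}\sqrt\delta\,|\chi_i|^{-t}=C2^{-\gamma_t}.
$$

Since $\mathcal X_0\cap\mathcal X_f$ has nonempty interior, $b_t\ge\gamma_t-C$.

Use this bound on the links $\nu\le t\le N-n$ with $\gamma_t>0$, and use Theorem 1 on the links $t<\nu$. With (4) and (18), this gives the lower bound in (9).

*Upper bound.* Run Algorithm 1 with $\kappa=c\delta$, $\eta=c\kappa/N$, and $\epsilon=c\sqrt\delta/L$. For small $c$, Lemma 3 shows that it is $\delta$-suboptimal. Moreover, $t_1=O(L)$. Each link $t<t_0+n$ carries at most $\beta_t(N)+C(L+\log N)$ bits.

For the other active links, put $k=t-t_0\ge n$, and order the $\chi_i$ by decreasing modulus. The product of the $j$ largest singular values of $\bar A^k$ is the norm of its $j$-th exterior power. It is at most $Ck^C|\chi_1\cdots\chi_j|^k$, and it vanishes if $j$ exceeds the number of nonzero eigenvalues. Hence (7) gives

$$
b_t\le\sum_i[\log(1/\epsilon)-k\ell_i]_++C\log L\le\gamma_t+C\log L.
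$$

Summing over the $O(L)$ active links and using (4) and (18) proves (9). ∎
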